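# ANOVA approximation of high-dimensional control systems under saturating feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the drift and the input map of a control-affine system can be recovered separately from data generated by a deterministic state feedback, without any excitation signal. The states follow a product measure, and both maps have superposition dimension at most $q$. Suppose that a bounded feedback with $m$ components takes $m+1$ affinely independent values, e.g., its saturation levels, each on a set of probability at least $\delta$ on which no change of $q$ state variables affects it. We prove that the Gram operator of the coupled least squares problem is then bounded from below by a multiple of $\delta^{2q+1+\gamma}$ for every $\gamma>0$, independently of the state dimension, the bandwidths and the marginal distributions. The proof rests on a new Remez inequality for ANOVA spaces on Hamming neighbourhoods, in which neither the radius $q$ nor the exponent $2q+1$ can be lowered. We deduce an $L_2$-error bound for i.i.d. states and compute the limiting stability constant for scalar ridge feedback with many small gains. For $q\ge1$, the Chebyshev measure and a relay acting on the sum of $n$ states, recovery is stable if and only if $n\ge 2q+1$.

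## 1. Introduction

Many plants can only be observed while a controller is running, and perturbing that controller may be unsafe or expensive. A surrogate model learned from such data should nevertheless predict the response to other inputs. We consider this problem for
$$x^+=F(x)+G(x)u,\qquad u=\kappa(x),$$
with state $x\in\mathbb R^d$, control $u\in\mathbb R^m$ and a deterministic feedback law $\kappa$.

Kircheis, Potts, Schaller and Worthmann [11] approximate such systems by coupled least squares when the entries of $F$ and $G$ are sums of functions of at most $q$ variables. They bound the errors of $F$ and $G$ separately, using controls that are drawn independently of the states. In closed loop, only $F+G\kappa$ is observed, and $(F-b\kappa,G+b)$ produces the same data for every matrix function $b$. However, multiplication by $\kappa$ may destroy the low-dimensional structure. We therefore ask whether the ANOVA structure can take the place of the excitation. A useful answer has to be uniform in $d$ and in the number of basis functions per ANOVA term.

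We give such an answer for controllers that saturate with a margin. It follows from an inequality which holds for every product probability measure $\mu$. If $A$ contains all points that differ from a point of $B$ in at most $q$ coordinates, then every $f\in L_2(\mu)$ of superposition dimension at most $q$ satisfies
$$\int_A f^2\,d\mu\ \ge\ c(q,\gamma)\,\mu(B)^{2q+1+\gamma}\int f^2\,d\mu,\qquad \gamma>0. \tag{1}$$

Let us place this in the literature. For linear plants, it is classical that nonlinear or sufficiently complex regulators make closed-loop data informative [7]. For a fixed finite dictionary, Wu [20] characterizes identifiability of the control channel by a Schur complement and bounds it in terms of a dither signal in a scalar example. Finite-sample results under nonlinear policies, such as [13], also inject random excitation.

Concerning (1), the anchored decomposition [12] shows that $f$ is determined by its values on a Hamming ball of radius $q$, but the reconstruction formula has about $d^q$ terms. The closest dimension-free estimates known to us are due to Kalavasis, Zadik and Zampetakis [8], who build on [4, 15]. They obtain the exponent $2q+1$ on arbitrary sets for polynomials of *total degree* $q$, either for log-concave measures, or on the Boolean cube if all influences of $f$ are small. The uniform-norm inequalities of [1] require a bounded total degree as well. These results do not cover ANOVA spaces, whose elements have unbounded degree and may concentrate on arbitrarily small sets. Inequality (1) replaces the restrictions on the degree, the influences and the marginals by a condition on the set, at the price of $\gamma$ in the exponent. The idea of deriving anti-concentration from Kane's sensitivity bound [9] is taken from Meka, Nguyen and Vu [14], who treat the polynomial Littlewood–Offord problem; see [6] for the optimal bound in that problem.

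**Contribution and outline.** In Section 2, we prove (1), see Theorem 2.4, and show that it is sharp up to $\gamma$. Section 3 applies it to control systems. Theorem 3.2 gives the stability bound for saturating feedback, and Theorem 3.4 the resulting error estimate. Theorem 3.5 determines the limiting stability constant for ridge feedback with many small gains. Section 4 contains examples, and Section 5 concludes.

## 2. A Remez inequality for ANOVA spaces

### 2.1. Definitions

Let $(\Omega,\mu)$ be a product of $d$ standard Borel probability spaces. We write $\mathbb E$ for integration, $\|\cdot\|_r$ for the $L_r$-norm, and $\|\cdot\|=\|\cdot\|_2$. For $v\subseteq[d]=\{1,\dots,d\}$, let $E_v$ be the conditional expectation given $x_v$. Up to Proposition 2.2, functions may take values in a separable real Hilbert space with norm $|\cdot|$.

The ANOVA terms of $f\in L_2(\mu)$ are
$$f_v=\sum_{w\subseteq v}(-1)^{|v\setminus w|}E_wf .$$
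They sum to $f$, the maps $f\mapsto f_v$ are mutually orthogonal projections, and $f_v$ has mean zero in each variable $x_j$ with $j\in v$, see [12]. We set
$$\mathcal A_q=\{f\in L_2(\mu): f_v=0\text{ for }|v|>q\}.$$
This is the space of all sums of $L_2$-functions of at most $q$ variables. No bandwidth is imposed.

We measure the part of $f$ that involves all variables in $v$ by
$$D_vf=\sum_{w\supseteq v}f_w=\sum_{w\subseteq v}(-1)^{|v\setminus w|}E_{w\cup v^c}f,\qquad 
\rho_v^2=E_v|D_vf|^2=\sum_{w\supseteq v}E_v|f_w|^2 . \tag{2}$$
We call $\rho_v=\rho_v(x_v)$ the *local norms* of $f$. Note that $\rho_\varnothing=\|f\|$. For $f\in\mathcal A_q$, we have
$$\sum_{w\supseteq v}E_v\rho_w^2\le2^q\rho_v^2,\qquad\qquad E_v|f|^2\le 2^{|v|}\sum_{w\subseteq v}\rho_w^2 . \tag{3}$$
Indeed, each $E_v|f_z|^2$ occurs at most $2^q$ times in the first sum. For the second estimate, group the terms $f_z$ according to $w=z\cap v$. The terms within a group are orthogonal given $x_v$, so the group has conditional second moment at most $\rho_w^2$.

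### 2.2. Moment and sensitivity estimates

Local norms govern the moment inequalities for U-statistics [5] and global hypercontractivity [10]. The first two propositions adapt ideas from this theory to our needs.

**Proposition 2.1 (Weighted moments).** Let $\theta_v=\theta_v(x_v)\ge0$, $|v|\le q$, satisfy $\sum_{v\supseteq w}E_w\theta_v\le K$ for all $w$, and let $\Sigma=\sum_v\theta_v$. Then
$$\mathbb E[\Sigma^r|f|^2]\le C_{q,r}K^r\|f\|^2\qquad\text{for all }f\in\mathcal A_q,\ r\in\mathbb N .$$

*Proof.* For every $z$, we have $E_z\Sigma=\sum_vE_{v\cap z}\theta_v\le2^{|z|}K$. Expand $\Sigma^r=\sum_{|z|\le rq}\vartheta_{r,z}(x_z)$ with $\vartheta_{r,z}\ge0$. For $|w|\le q$,
$$E_w\Sigma^r=\sum_zE_w\big[\vartheta_{r-1,z}\,E_{w\cup z}\Sigma\big]\le2^{rq}K\,E_w\Sigma^{r-1},$$
and hence $E_w\Sigma^r\le C_{q,r}K^r$. The second estimate in (3) gives
$$\mathbb E[\Sigma^r|f|^2]=\sum_z\mathbb E\big[\vartheta_{r,z}E_z|f|^2\big]\le2^{rq}\sum_{|w|\le q}\mathbb E\big[\rho_w^2\,E_w\Sigma^r\big].$$
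The first estimate in (3) with $v=\varnothing$ completes the proof. ∎

Functions in $\mathcal A_q$ need not have higher moments. The next result shows that large local norms are the only obstruction.

**Proposition 2.2 (Truncation).** Let $f\in\mathcal A_q$, $s\ge\|f\|$ and $r\in\mathbb N$. Then $f=f'+f''$ with
$$\|f'\|_{2r}\le C_{q,r}\,s,\qquad\|f''\|^2\le\sum_{v\ne\varnothing}\mathbb E\big[\rho_v^2\,\mathbf 1\{\rho_v>s\}\big].$$

*Proof.* Let $I_v(x_v)$ be the indicator of the event that $\rho_w\le s$ for all $w\subseteq v$. Set $f'=\sum_v(I_vf_v)_v$ and $f''=f-f'$. Then
$$\|f''\|^2\le\sum_v\mathbb E[(1-I_v)|f_v|^2]\le\sum_{w\neq\varnothing}\sum_{v\supseteq w}\mathbb E\big[\mathbf 1\{\rho_w>s\}|f_v|^2\big],$$
which is the second claim. Since $I_v\le I_w$ for $w\subseteq v$, Jensen's inequality yields
$$\sum_v|f'_v|^2\le2^q\sum_v\sum_{w\subseteq v}I_wE_w|f_v|^2=2^q\sum_wI_w\rho_w^2 .$$
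By (3), the family $\theta_w=I_w\rho_w^2$ satisfies the hypothesis of Proposition 2.1 with $K=2^qs^2$. Applying that proposition to the constant function $1$ gives
$$\mathbb E\Big(\sum_v|f_v'|^2\Big)^r\le C_{q,r}s^{2r}. \tag{4}$$

We conclude by symmetrization, cf. [16, Chapter 10]. For a vector $a$, a centred random vector $\xi$ and an independent random sign $\epsilon$, convexity gives $\mathbb E|a+\xi|^{2r}\le\mathbb E|a+2\epsilon\xi|^{2r}$. Using this in one variable after another, we obtain
$$\|f'\|_{2r}\le\Big\|\sum_v2^{|v|}\Big(\prod_{j\in v}\epsilon_j\Big)f'_v\Big\|_{2r}.$$
Bonami's inequality [16, Theorem 9.21] states that $\|P\|_{2r}\le(2r-1)^{q/2}\|P\|_2$ for real polynomials of degree at most $q$ in independent signs. It extends to Hilbert spaces by the triangle inequality in $L_r$, applied to the squared coordinates of $P$. Using it for fixed $x$, the first claim follows from (4). ∎

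We also need Kane's theorem [9, Theorem 2]. Let $P$ be a real polynomial of degree at most $D$ on $\{0,1\}^R$. At a uniformly random point, the expected number of bits whose flip changes $\mathbf 1\{P>0\}$ is at most $C_D\sqrt R\,(1+\log R)^{C_D}$. The logarithm is removed in the preprint [17], which we do not use. The block argument of Peres [18], see also [2], transfers this bound to product spaces.

**Proposition 2.3 (Stability of sublevel sets).** Let $f\in\mathcal A_q$ be real-valued, $t\ge0$, $\beta<\frac12$, and let $R\ge2$ be an integer. Let $x\sim\mu$, and obtain $x'$ by redrawing each coordinate independently with probability $1/R$. Then
$$\mathbb P\big(|f(x)|\le t<|f(x')|\big)\le C_{q,\beta}R^{-\beta}.$$

*Proof.* Draw $y^0,y^1\sim\mu$ and a uniformly random map $\pi:[d]\to[R]$ independently. For $\zeta\in\{0,1\}^R$, let $X^\zeta_j=y_j^{\zeta_{\pi(j)}}$. Given $y^0,y^1,\pi$, the function $\zeta\mapsto f(X^\zeta)^2-t^2$ is a polynomial of degree at most $2q$. If $\zeta$ and $\zeta'$ differ in one bit, then $(X^\zeta,X^{\zeta'})$ has the law of $(x,x')$. Averaging over $\zeta$ and the $R$ bits, the claim follows from Kane's theorem. ∎

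### 2.3. The inequality

For $B\subseteq\Omega$, let $B^{(q)}$ be the set of all points that differ from some point of $B$ in at most $q$ coordinates.

**Theorem 2.4 (Remez inequality on Hamming neighbourhoods).** For all $q\in\mathbb N_0$ and $\gamma>0$, there is $c(q,\gamma)>0$ with the following property. For every product space $(\Omega,\mu)$, all measurable sets $A,B$ with $B^{(q)}\subseteq A$, and all real-valued $f\in\mathcal A_q$,
$$\int_Af^2\,d\mu\ge c(q,\gamma)\,\mu(B)^{2q+1+\gamma}\,\|f\|^2 .$$

The proof shows that a function which is too small on $A$ has small local norms. Such a function fluctuates when a fraction of about $\mu(B)^2$ of the variables is redrawn, and so it leaves its sublevel set more often than Proposition 2.3 allows.

*Proof.* We use induction on $q$, the case $q=0$ being trivial. Let $q\ge1$, and write $\lesssim$ for inequalities up to constants depending only on $q$ and $\gamma$. We show that
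$$\mu(B)\ge\delta,\qquad\|f\|=1,\qquad\int_Af^2\,d\mu\le\delta^{2q+1+\gamma} \tag{5}$$
is impossible for $0<\delta\le\delta_0(q,\gamma)<1$. The theorem then follows with $\delta=\delta_0\,\mu(B)$. Assume (5) and set
$$\eta=\frac{\gamma}{5q+11},\qquad s=\delta^{(q+2)\eta},\qquad p=\frac1{\lceil\delta^{-2-\eta}\rceil}\in\Big[\tfrac12\delta^{2+\eta},\,\delta^{2+\eta}\Big].$$

*Step 1: The local norms are small.* Define $\theta_v=\rho_v^2/\max_{w\subseteq v}\rho_w^2$. The denominator is at least $\rho_\varnothing^2=1$ and increases with $v$. Hence (3) gives
$$\sum_{v\supseteq w}E_w\theta_v\le2^q\theta_w\le2^q. \tag{6}$$

Fix $v$ with $|v|=i\in[q]$. By Fubini's theorem, some section $B_v=\{x_{v^c}:(y_v,x_{v^c})\in B\}$ has measure at least $\delta$. The measurable set
$$A_v=\{x_{v^c}:(x_v,x_{v^c})\in A\text{ for almost every }x_v\}$$
contains $B_v^{(q-i)}$. For almost every $x_v$, the function $D_vf(x_v,\cdot)$ belongs to $\mathcal A_{q-i}$. The induction hypothesis, with $\eta$ in place of $\gamma$, yields
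$$\delta^{2(q-i)+1+\eta}\rho_v^2\lesssim E_v\big[\mathbf 1_{A_v}(D_vf)^2\big].$$
We multiply by $\theta_v$ and integrate. Using (2), Jensen's inequality and $\mathbf 1_{A_v}\le\mathbf 1_A$ almost everywhere, we get
$$\delta^{2(q-i)+1+\eta}\,\mathbb E[\theta_v\rho_v^2]\lesssim\sum_{w\subseteq v}\mathbb E\big[\theta_v\mathbf 1_{A_v}E_{w\cup v^c}(f^2)\big]\le\sum_{w\subseteq v}\mathbb E\big[(E_w\theta_v)\mathbf 1_Af^2\big].$$
By (6), the sum of the right-hand side over $v$ is at most $2^q\,\mathbb E[\Sigma\mathbf 1_Af^2]$, where $\Sigma=\sum_w\theta_w$. With $r=\lceil(2q+1+\gamma)/\eta\rceil$, Hölder's inequality, Proposition 2.1 and (5) give
$$\mathbb E[\Sigma\mathbf 1_Af^2]\le\big(\mathbb E[\Sigma^rf^2]\big)^{1/r}\big(\mathbb E[\mathbf 1_Af^2]\big)^{1-1/r}\lesssim\delta^{2q+1+\gamma-\eta}.$$
Therefore,
$$\sum_{|v|=i}\mathbb E[\theta_v\rho_v^2]\lesssim\delta^{2i+\gamma-2\eta},\qquad i\in[q]. \tag{7}$$

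For $\tau\in(0,1]$, call a nonempty set $v$ *heavy* at $x$ if $\rho_v>s\tau^{|v|}$, and let
$$L(\tau)=\sum_{v\ne\varnothing}\mathbb E\big[\rho_v^2\,\mathbf 1\{v\text{ is heavy}\}\big].$$
Every heavy set contains an inclusion-minimal heavy set $w$. The event that $w$ is minimal heavy depends only on $x_w$. On this event, $\rho_z\le1$ for all $z\subsetneq w$, so that $\theta_w=\min\{\rho_w^2,1\}\ge s^2\tau^{2|w|}$. By (3) and (7),
$$L(\tau)\le2^q\sum_{w\ne\varnothing}\frac{\mathbb E[\theta_w\rho_w^2]}{s^2\tau^{2|w|}}\lesssim s^{-2}\delta^{\gamma-2\eta}\sum_{i=1}^q(\delta/\tau)^{2i}.$$
Since $s^{-2}\delta^{\gamma-2\eta}=s^2\delta^{(q+1)\eta}$, we obtain
$$L(1)\lesssim\delta^2s^2,\qquad L(\sqrt p)\lesssim\delta^\eta s^2 . \tag{8}$$

*Step 2: A random difference.* Write $f_{=k}=\sum_{|v|=k}f_v$ and $f_{>k}=\sum_{|v|>k}f_v$. For small $\delta$, there is a largest $k\in\{0,\dots,q\}$ with $N:=\|f_{=k}\|>\delta^{(k+1)\eta}$. Then
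$$\|f_{>k}\|\le\sqrt q\,\delta^\eta N,\qquad s\le\delta^\eta N. \tag{9}$$
Set $S=p^{k/2}N$.

Draw $x,y^0,y^1\sim\mu$ and labels $\ell_1,\dots,\ell_d$ independently. Each label equals $0$ with probability $1-p$ and each of $1,\dots,k$ with probability $p/k$. For $\omega\in\{0,1\}^k$, define
$$X_j^\omega=\begin{cases}x_j,&\ell_j=0,\\ y_j^{\omega_i},&\ell_j=i\ge1.\end{cases}$$
If $k=0$, all labels are $0$ and the only point is $X^\omega=x$. In every case, $X^\omega\sim\mu$ is independent of the labels.

Let $\chi_v$ be the indicator that each of $1,\dots,k$ occurs as a label in $v$. If $\chi_v=0$, then $f_v(X^\omega)$ does not depend on one of the bits of $\omega$. Consequently,
$$\sum_\omega(-1)^{|\omega|}f(X^\omega)=Y+Z, \tag{10}$$
where $|\omega|=\omega_1+\dots+\omega_k$, and $Y$ and $Z$ are the corresponding alternating sums of
$$Y^\omega=\sum_{|v|=k}\chi_vf_v(X^\omega),\qquad Z^\omega=\sum_{|v|>k}\chi_vf_v(X^\omega).$$
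If $|v|=k$ and $\chi_v=1$, no label in $v$ is zero. Hence $Y$ is independent of $x$.

*Step 3: $Y$ is large with positive probability.* Given the labels, the variables $f_v(X^\omega)$ with $|v|=k$ and $\chi_v=1$ are pairwise orthogonal. Indeed, distinct pairs $(v,\omega)$ involve distinct sets of the variables $y_j^0,y_j^1$. It follows that
$$\|Y^\omega\|^2=k!\,k^{-k}S^2\le S^2,\qquad\|Y\|^2=2^kk!\,k^{-k}S^2\gtrsim S^2,$$
with $0^0=1$.

Regard $Y^\omega$ as a function of the $d$ independent pairs $(\ell_j,X_j^\omega)$. Its ANOVA terms are $\chi_vf_v$ with $|v|=k$. Its squared local norm at $w$ is therefore at most
$$\mathbf 1\{\ell_j\ne0\text{ for all }j\in w\}\,p^{k-|w|}\rho_w^2 .$$
This can exceed $S^2\ge p^ks^2$ only if $\rho_w>s\,p^{|w|/2}$, and the indicator has mean $p^{|w|}$. We apply Proposition 2.2 at level $S$ to each $Y^\omega$ and sum over $\omega$. By (8), this gives $Y=Y'+Y''$ with
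$$\|Y'\|_4\lesssim S,\qquad\|Y''\|^2\lesssim p^kL(\sqrt p)\lesssim\delta^\eta S^2 .$$
For small $\delta$, we thus have $\|Y'\|\gtrsim S$. The Paley–Zygmund inequality for $Y'^2$ and Chebyshev's inequality for $Y''$ yield $c_1=c_1(q)>0$ such that, for small $\delta$,
$$\mathbb P(|Y|\ge2c_1S)\ge2c_1 . \tag{11}$$

*Step 4: $Z$ is small for most $x$.* Regard $Z^\omega$ as a function of $x$ with values in the Hilbert space of square-integrable functions of $(\ell,y^0,y^1)$. It belongs to $\mathcal A_q$, and
$$D_wZ^\omega=\mathbf 1\{\ell_j=0\text{ for all }j\in w\}\sum_{v\supseteq w,\ |v|>k}\chi_vf_v(X^\omega).$$
The summands are orthogonal given $x_w$ and the labels, and $\mathbb E\chi_v\le2^qp^k$. Hence the squared local norm of $Z^\omega$ at $w$ is at most $2^qp^k\rho_w^2$, and $\|Z^\omega\|^2\le2^qp^k\|f_{>k}\|^2$.

Set $S'=(2^qq)^{1/2}\delta^\eta S$. By (9), we have $S'\ge\|Z^\omega\|$ and $S'^2\ge2^qp^ks^2$. Proposition 2.2 at level $S'$ with $r=\lceil2/\eta\rceil$ gives $Z^\omega=Z'+Z''$, where
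$$\|Z'\|_{2r}\lesssim S',\qquad\|Z''\|^2\le2^qp^kL(1)\lesssim\delta^2S'^2 .$$
By Markov's inequality, the sets $\{x:|Z'|>\delta^{-\eta/2}S'\}$ and $\{x:|Z''|>S'\}$ have measure $\lesssim\delta^2$. Summing over $\omega$, we find $\mathbb E[Z^2\mid x]\lesssim\delta^\eta S^2$ outside an exceptional set of measure $\lesssim\delta^2$. For non-exceptional $x$ and small $\delta$, this implies
$$\mathbb P(|Z|>c_1S\mid x)\le c_1 . \tag{12}$$

*Step 5: Conclusion.* Let $t=\sqrt2\,\delta^{q+\gamma/2}$. By (5), the set $B\cap\{|f|>t\}$ has measure at most $\delta/2$. For small $\delta$, the non-exceptional points $x\in B$ with $|f(x)|\le t$ therefore have measure at least $\delta/4$. For each of them, (11) and (12) give
$$\mathbb P(|Y+Z|\ge c_1S\mid x)\ge c_1 .$$
Moreover, $S\gtrsim\delta^{q+(3q/2+1)\eta}$ and $\gamma/2>(3q/2+1)\eta$, so that $c_1S>2^qt$ for small $\delta$. By (10), the event $|Y+Z|\ge c_1S$ then forces $|f(X^\omega)|>t$ for some $\omega$.

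For $k=0$, this is already a contradiction. For $k\ge1$, each $X^\omega$ arises from $x$ by redrawing every coordinate with probability $p$. Proposition 2.3 with $\beta=(1+\eta/4)/(2+\eta)$ gives
$$\frac{c_1\delta}4\le\sum_\omega\mathbb P\big(|f(x)|\le t<|f(X^\omega)|\big)\lesssim p^\beta\le\delta^{1+\eta/4},$$
which is false for small $\delta$. ∎

**Remark 2.5 (Sharpness).** Let $q\geq1$, and let $\mu$ be the Chebyshev measure on $[-1,1]^d$.

(i) The radius cannot be lowered. For $B=\{x_1,\dots,x_q>0\}$, the function $\mathbf 1\{x_1,\dots,x_q<0\}\in\mathcal A_q$ vanishes on $B^{(q-1)}$.

(ii) No exponent below $2q+1$ is possible. Let $g=\sqrt{2/d}\,\sum_jx_j$, $B=\{|g|\le\delta\}$ and $A=\{|g|\le2\delta\}$ with $0<\delta\le1$. For large $d$, we have $B^{(q)}\subseteq A$, and both sets have measure comparable to $\delta$ by the central limit theorem. The function $f=g^q\in\mathcal A_q$ satisfies $\|f\|\ge1$ and $\int_Af^2\,d\mu\le C_q\delta^{2q+1}$.

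## 3. Control systems in closed loop

From now on, $\Omega\subseteq\mathbb R^d$ is a product of Borel subsets of $\mathbb R$, and $\kappa:\Omega\to\mathbb R^m$ is bounded and measurable. As in [11], we treat one row of the system at a time. Errors $a$ in the drift and $b$ in the input map are visible only through $a+b^\top\kappa$. This leads to the *stability constant*
$$\lambda_q(\kappa)=\inf\big\{\|a+b^\top\kappa\|^2:\ a\in\mathcal A_q,\ b\in\mathcal A_q^m,\ \|a\|^2+\|b\|^2=1\big\}.$$
It plays the role of the constant $\lambda_-$ in [11, Remark 3.10]. We call recovery *stable* if $\lambda_q(\kappa)>0$.

Variation of the control alone does not ensure stability. If $m=1$ and $\kappa\in\mathcal A_q$, then $a=-\kappa$ and $b=1$ show that $\lambda_q(\kappa)=0$. For $q\ge1$, this includes every linear feedback on a bounded domain.

### 3.1. Saturating feedback

The following condition replaces the non-degeneracy of the control distribution in [11].

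**Assumption 3.1 (Saturation with a margin).** There are affinely independent $\bar u_0,\dots,\bar u_m\in\mathbb R^m$ and measurable sets $B_0,\dots,B_m$ of measure at least $\delta>0$ such that $\kappa=\bar u_i$ on $B_i^{(q)}$.

Nothing is required of $\kappa$ elsewhere. Affine independence means that
$$\boldsymbol N=\sum_{i=0}^m\begin{pmatrix}1\\\bar u_i\end{pmatrix}\begin{pmatrix}1\\\bar u_i\end{pmatrix}^{\!\top}$$
is positive definite. For a scalar control with saturation levels $\pm1$, we have $\boldsymbol N=2I$.

**Theorem 3.2 (Separation without excitation).** Under Assumption 3.1, for every $\gamma>0$,
$$\lambda_q(\kappa)\ge c(q,\gamma)\,\lambda_{\min}(\boldsymbol N)\,\delta^{2q+1+\gamma}.$$

*Proof.* The sets $A_i=\{\kappa=\bar u_i\}$ are disjoint, and $a+b^\top\bar u_i\in\mathcal A_q$. Theorem 2.4 gives
$$\|a+b^\top\kappa\|^2\ge\sum_{i=0}^m\int_{A_i}(a+b^\top\bar u_i)^2\,d\mu\ge c(q,\gamma)\,\delta^{2q+1+\gamma}\sum_{i=0}^m\|a+b^\top\bar u_i\|^2 .$$
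The last sum is at least $\lambda_{\min}(\boldsymbol N)(\|a\|^2+\|b\|^2)$. ∎

The exponent is again sharp up to $\gamma$. In Remark 2.5(ii), take $\kappa=1$ on $A$ and $\kappa=-1$ elsewhere, $B_1=B$, $B_0=\{|g|>3\delta\}$, and $a=b=g^q$.

Since the constant does not depend on the marginals, the theorem also applies along trajectories.

**Remark 3.3 (Process noise).** Let $x_{t+1}=F(x_t)+G(x_t)\kappa(x_t)+w_t$ evolve in $\Omega$, where $w_t$ has independent components and is independent of the past. Given $x_t$, the next state follows a product measure. Let $\delta_t=\min_i\mathbb P(x_{t+1}\in B_i\mid x_t)$ for the sets of Assumption 3.1. If $a$ and the entries of $b$ are sums of bounded functions of at most $q$ variables, then
$$\mathbb E\big[(a+b^\top\kappa)^2(x_{t+1})\mid x_t\big]\ge c(q,\gamma)\,\lambda_{\min}(\boldsymbol N)\,\delta_t^{2q+1+\gamma}\;\mathbb E\big[(a^2+|b|^2)(x_{t+1})\mid x_t\big].$$
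This is a conditional excitation estimate. The error bound below is proved for independent samples only.

### 3.2. Error analysis

Fix a row $\Theta=(F_j,G_{j1},\dots,G_{jm})^\top\in L_2(\mu)^{m+1}$ and write $\bar\kappa=(1,\kappa^\top)^\top$. We observe
$$h^i=\Theta(x^i)^\top\bar\kappa(x^i)+\xi^i,\qquad i=1,\dots,M.$$
The states $x^i\sim\mu$ are i.i.d. The errors $\xi^i$ are i.i.d., centred, independent of the states, and have variance $\sigma^2$.

Let $V\subset\mathcal A_q$ be a prescribed space with orthonormal basis $\varphi_1,\dots,\varphi_n$ and $\sum_k\varphi_k^2\le K$. For tensor-product Chebyshev polynomials, one may take $K=2^qn$. The coupled least squares approximation $\tilde\Theta\in V^{m+1}$ minimizes $\sum_i|\tilde\Theta(x^i)^\top\bar\kappa(x^i)-h^i|^2$. Let $P_V$ be the entrywise orthogonal projection onto $V$, and set $e_V=\|\Theta-P_V\Theta\|$ and $U=\sup|\bar\kappa|$.

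Once $\lambda_q(\kappa)$ is bounded from below, the error analysis follows the standard route of [3] and [11, Section 3.2].

**Theorem 3.4 (Error bound in closed loop).** Let $0<\lambda\le\lambda_q(\kappa)$, $\varepsilon\in(0,\frac12)$ and
$$M\ge\frac{7\,U^2K}{\lambda}\log\frac{(m+1)n}{\varepsilon}.$$
Then, with probability at least $1-2\varepsilon$, the minimizer is unique and
$$\|F_j-\tilde F_j\|^2+\sum_{\ell=1}^m\|G_{j\ell}-\tilde G_{j\ell}\|^2\le e_V^2+\frac2{\varepsilon\lambda}\Big(U^2e_V^2+\frac{\sigma^2(m+1)n}M\Big).$$
Under Assumption 3.1, one may take $\lambda=c(q,\gamma)\lambda_{\min}(\boldsymbol N)\delta^{2q+1+\gamma}$, which depends neither on $d$ nor on $V$.

*Proof.* Let $\boldsymbol v(x)$ be the vector of all products of a function $\varphi_k$ with an entry of $\bar\kappa$, and let $\mathcal G=\mathbb E[\boldsymbol v\boldsymbol v^\top]$. Then $\mathcal G\succeq\lambda I$. The matrices $\mathcal G^{-1/2}\boldsymbol v(x^i)\boldsymbol v(x^i)^\top\mathcal G^{-1/2}$ are independent and positive semidefinite, with mean $I$ and norm at most $K'=U^2K/\lambda$. By the matrix Chernoff inequality [19, Theorem 1.1], their average has an eigenvalue below $\frac12$ with probability at most
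$$(m+1)n\,(2/e)^{M/(2K')}\le\varepsilon .$$
Outside this event, the minimizer is unique, and $g=(\tilde\Theta-P_V\Theta)^\top\bar\kappa$ satisfies
$$\lambda\|\tilde\Theta-P_V\Theta\|^2\le\|g\|^2\le\frac2M\sum_ig(x^i)^2=\frac2M|\Pi(\boldsymbol e+\boldsymbol\xi)|^2 .$$
Here $\Pi$ is the orthogonal projector onto the range of the design matrix, and $\boldsymbol e$ contains the samples of $(\Theta-P_V\Theta)^\top\bar\kappa$. Since $\Pi$ has rank at most $(m+1)n$,
$$\mathbb E|\Pi(\boldsymbol e+\boldsymbol\xi)|^2\le MU^2e_V^2+\sigma^2(m+1)n .$$
Markov's inequality and $\|\Theta-\tilde\Theta\|^2=e_V^2+\|\tilde\Theta-P_V\Theta\|^2$ give the claim. ∎

The theorem does not require the entries of $\Theta$ to lie exactly in $\mathcal A_q$, since higher-order terms are included in $e_V$. It also controls the prediction for any other constant input $u$, at the cost of a factor $1+|u|^2$.

### 3.3. Feedback with many small gains

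The constant $c(q,\gamma)$ produced by our proof is very small, and Assumption 3.1 excludes smooth saturations. For scalar ridge feedback, we can compute the limit of the stability constant directly. For a bounded measurable profile $\psi:\mathbb R\to\mathbb R$ and a standard normal variable $\zeta$, let
$$\Lambda_q(\psi)=\min\frac{\mathbb E\big[(P(\zeta)+Q(\zeta)\psi(\zeta))^2\big]}{\mathbb E[P(\zeta)^2+Q(\zeta)^2]},$$
where $(P,Q)\ne(0,0)$ ranges over univariate polynomials of degree at most $q$. This is the smallest eigenvalue of a matrix of order $2q+2$. It vanishes if and only if $\psi$ agrees almost everywhere with a quotient of two such polynomials.

**Theorem 3.5 (Limiting stability constant).** Let $\psi$ be bounded with finitely many discontinuities. Let $g(x)=\sum_jg_j(x_j)$ with $\mathbb Eg_j=0$, $\|g\|=1$ and $|g_j|\le\tau$. Then
$$\lambda_q(\psi\circ g)\to\Lambda_q(\psi)\qquad\text{as }\tau\to0,$$
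uniformly in $d$, $\mu$ and $g$.

*Proof.* *Upper bound.* The functions $P(g)$ and $Q(g)$ belong to $\mathcal A_q$. Along any sequence with $\tau\to0$, the variable $g$ converges in law to $\zeta$, and each of its moments stays bounded by Bernstein's inequality. Testing with a minimizing pair $(P,Q)$ gives $\limsup\lambda_q(\psi\circ g)\le\Lambda_q(\psi)$.

*Lower bound.* Let $W=(1,\psi)^\top(1,\psi)$ and $\varepsilon>0$. There is a symmetric matrix function $W_-\preceq W$ with three bounded derivatives such that
$$\mathbb E\big[\pi(\zeta)^\top W_-(\zeta)\pi(\zeta)\big]\ge(\Lambda_q(\psi)-\varepsilon)\,\mathbb E|\pi(\zeta)|^2 \tag{13}$$
for all pairs $\pi$ of polynomials of degree at most $q$. To construct it, multiply $W$ by a compactly supported continuous cutoff that vanishes near the discontinuities, mollify, and subtract a small multiple of $I$. The pairs $\pi$ form a finite-dimensional space, so (13) follows by dominated convergence.

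Let $h=(a,b)^\top\in\mathcal A_q^2$ with $\|h\|=1$. By density, we may assume that its ANOVA terms are finite sums of products of centred univariate functions. Choose finite orthonormal systems $\Phi_j(x_j)$ of centred functions spanning these factors and $g_j$. Then $h$ and $g$ are polynomials of degrees at most $q$ and $1$ in the vectors $\Phi_j$, and they are affine in each vector.

Following Lindeberg's method, cf. [15], we replace the $\Phi_j$ one by one with independent standard Gaussian vectors. This preserves the $L_2$-norms of such polynomials. In step $j$, fix the other vectors and split $h=h^0+h^1$ and $g=g^0+g^1$ into constant and linear parts. In $h^\top W_-(g)h$, expand $W_-$ at $g^0$ to order two, one and zero in the terms with zero, one and two factors $h^1$, respectively.

The main terms have the same expectation before and after the replacement. With $\mathbb E_j$ denoting integration over the $j$-th vector, the remainder is at most
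$$C\,\mathbb E_j\big[|g^1|\big(|h^0|^2|g^1|^2+|h^1|^2\big)\big]\le C'\tau\big(|h^0|^2\|g_j\|^2+\mathbb E_j|h^1|^2\big),$$
where $C,C'$ depend only on $W_-$. Before the replacement, this uses $|g^1|\le\tau$. Afterwards, it uses $\|g_j\|\le\tau$ and the equivalence of Gaussian moments. Since $\mathbb E|h^0|^2\le1$ and $\sum_j\|D_{\{j\}}h\|^2\le q$, the total error is at most $2C'(q+1)\tau$.

After the last step, $g$ is a standard normal linear form. Given the Gaussian variables orthogonal to it, $h$ is a pair of polynomials of degree at most $q$ in $g$. Hence (13) yields
$$\|a+b\,\psi(g)\|^2\ge\mathbb E[h^\top W_-(g)h]\ge\Lambda_q(\psi)-\varepsilon-2C'(q+1)\tau .$$
Letting first $\tau\to0$ and then $\varepsilon\to0$ completes the proof. ∎

## 4. Examples

In this section, $\mu$ is the Chebyshev measure on $[-1,1]^d$ and $1\le q\le d$.

### 4.1. Relay feedback

Let $\kappa(x)=\operatorname{sign}(\alpha^\top x)$ with $\alpha\ne0$. By symmetry, we may assume $\alpha_1\ge\dots\ge\alpha_d\ge0$. Then
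$$\lambda_q(\kappa)>0\quad\Longleftrightarrow\quad\alpha_1+\dots+\alpha_q<\alpha_{q+1}+\dots+\alpha_d. \tag{14}$$

To see this, let $T=\alpha_1+\dots+\alpha_q$. If the inequality holds, the sets $\{\pm\alpha^\top x>2T\}$ have positive measure and satisfy Assumption 3.1. Otherwise, testing with $b=-a=\mathbf 1\{x_1,\dots,x_q>1-\varepsilon\}$ gives
$$\lambda_q(\kappa)\le2\,\mu\Big(\sum_{j>q}\alpha_jx_j\le-(1-\varepsilon)T\Big)\to0\qquad\text{as }\varepsilon\to0 .$$

For $\kappa=\operatorname{sign}(x_1+\dots+x_n)$, condition (14) reads $n\ge2q+1$. In this range, $\delta=\mu(x_1+\dots+x_n>2q)$ is positive and tends to $\frac12$ as $n\to\infty$. Hence $\lambda_q(\kappa)$ has a positive lower bound that depends only on $q$.

Theorem 3.5 gives the limit for $n\to\infty$. In the normalized Hermite basis $H_0,\dots,H_q$, we have $\Lambda_q(\operatorname{sign})=1-\|J\|$ with the spectral norm of $J=(\mathbb E[\operatorname{sign}(\zeta)H_i(\zeta)H_k(\zeta)])_{i,k}$. For $q\le2$, the only nonzero entries are $J_{01}=J_{10}=\sqrt{2/\pi}$ and $J_{12}=J_{21}=1/\sqrt\pi$. Thus
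$$\Lambda_1(\operatorname{sign})=1-\sqrt{2/\pi}\approx0.20,\qquad\Lambda_2(\operatorname{sign})=1-\sqrt{3/\pi}\approx0.023 .$$
For comparison, the independent Chebyshev controls of [11] give the constant $\frac12$.

### 4.2. Clipped and smooth feedback

Let $g$ be any scalar control law that changes by at most $\tau$ when one state variable changes, and let $\kappa=\max\{-1,\min\{1,g\}\}$. Assumption 3.1 holds for the sets $\{\pm g\ge1+q\tau\}$ whenever both have positive measure. In particular, clipping can turn a linear law, for which $\lambda_q=0$, into one that permits stable recovery.

Exact saturation is not necessary. Since $\tanh$ is not rational, Theorem 3.5 shows that $\lambda_q(\tanh\circ g)$ is bounded away from zero for all $g$ as in that theorem with sufficiently small $\tau$.

### 4.3. Viscous Burgers equation

The discretized Burgers equation of [11, Example 3.2] has $q=2$ and $m=2$. Let $d\ge10$, and let each control be the sign of the sum of five nodal values, using disjoint groups of nodes. Any three of the values $(\pm1,\pm1)$ satisfy Assumption 3.1 with $\delta=\mu(x_1+\dots+x_5>4)^2$. The drift and both control vector fields are therefore recovered with a stability constant bounded from below independently of the mesh. If one of the relays reads only four nodes, then $\lambda_2(\kappa)=0$ by (14).

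## 5. Conclusions

For states drawn from a product measure, a bounded superposition dimension can replace the excitation signal, provided that the controller saturates with a margin of $q$ state variables. Drift and input map are then separated stably, uniformly in the dimension and the bandwidths. The underlying Remez inequality holds on arbitrary product spaces, with the optimal radius and, up to an arbitrarily small loss, the optimal exponent. We have not determined whether this loss can be removed, or how the best constant depends on $q$.

## References

1. L. Becker, O. Klein, J. Slote, A. Volberg, H. Zhang. Dimension-free discretizations of the uniform norm by small product sets. arXiv:2310.07926.
2. E. Blais, R. O'Donnell, K. Wimmer. Polynomial regression under arbitrary product distributions. *Mach. Learn.* 80, 2010.
3. A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 2013.
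4. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
5. E. Giné, R. Latała, J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, Birkhäuser, 2000.
6. A. Grebennikov. Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708.
7. I. Gustavsson, L. Ljung, T. Söderström. Identification of processes in closed loop: identifiability and accuracy aspects. *Automatica* 13, 1977.
8. A. Kalavasis, I. Zadik, M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963.
9. D. M. Kane. The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity* 23, 2014. arXiv:1210.1283.
10. P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.* 37, 2024.
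11. M. Kircheis, D. Potts, M. Schaller, K. Worthmann. ANOVA approximation for high-dimensional control systems. arXiv preprint, October 2026.
12. F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski, H. Woźniakowski. On decompositions of multivariate functions. *Math. Comp.* 79, 2010.
13. Y. Li, T. Zhang, S. Das, J. Shamma, N. Li. Non-asymptotic system identification for linear systems with nonlinear policies. arXiv:2306.10369.
14. R. Meka, O. Nguyen, V. Vu. Anti-concentration for polynomials of independent random variables. *Theory Comput.* 12, 2016.
15. E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 2010.
16. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
17. OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, September 2026.
18. Y. Peres. Noise stability of weighted majority. arXiv:math/0412377.
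19. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
20. Y. Wu. Control-channel informativity for Koopman EDMDc under behavior-policy data. arXiv:2605.17966.
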